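# The Linear Arrangement Polytope Has Extension Complexity $2^{(1+o(1))n}$

Claude

*Autonomous unpublished manuscript*

The dynamic program for Minimum Linear Arrangement yields a linear program with $n2^{n-1}$ inequalities that solves the problem on $n$ vertices for all edge weights. We prove that this is optimal up to a subexponential factor: every linear description of the arrangement polytope of the complete graph, or of its dominant, needs $2^{n-O(n/\log n)}$ inequalities, whatever auxiliary variables it uses. The proof is elementary and needs no complexity assumption. It also gives the same bound for the correlation and cut polytopes, raising the base of the best lower bound known to us from $1.5$ to the optimal value $2$. For a single relaxation that only has to be exact on all unweighted graphs with $n$ vertices, $n$ even, we prove the weaker bound $2^{\Omega(n)}$.

Key words: linear arrangement; extended formulations; polyhedral combinatorics; cut polytope; dynamic programming

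## 1. Introduction

Let $G=(V,E)$ be a graph with $V=\{1,\dots,n\}$. An *arrangement* is a bijection $\psi:V\to V$, and its *distance vector* has components $d_{ij}=|\psi(i)-\psi(j)|$ for $\{i,j\}\in E$. The *Minimum Linear Arrangement Problem* (MinLA) asks for the least possible sum of these components, denoted by $\mathrm{LA}(G)$. In the weighted version, each component is multiplied by a given nonnegative weight.

Caprara, Letchford and Salazar-González (2011), henceforth CLS, bound $\mathrm{LA}(G)$ from below by a *Linear Program* (LP). Their LP relaxes the convex hull $P(G)$ of the distance vectors or, more precisely, its dominant $D(G):=P(G)+\mathbb R^E_+$. Such a relaxation can be tightened by adding inequalities or by adding variables. We ask how large it must become before it describes these polyhedra exactly.

### 1.1 Literature review and state-of-the-art

MinLA can be solved in $O(2^n|E|)$ time by dynamic programming over vertex subsets (Koren and Harel 2002). Bentert et al. (2025) still list this method as the fastest known. Lower bounds on the running time were derived from the Exponential Time Hypothesis (Bliznets et al. 2015), but a refutation of that hypothesis has since been announced (OpenAI 2026). This adds to the interest of unconditional bounds for specific methods.

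On the polyhedral side, Amaral and Letchford (2013) study $P(K_n)$ and its generalization to single-row facility layout. CLS study the star, clique, circuit, bipartite, double star and tree inequalities for $D(G)$. They separate the star and double star inequalities in polynomial time and conjecture that separating the bipartite ones is $\mathcal{NP}$-complete. Amaral (2009) and Caprara, Oswald et al. (2011) obtain strong relaxations from additional *betweenness* variables. We know of no published lower bound on the size of an exact LP description of $P(K_n)$ with arbitrary additional variables.

The theory of such bounds goes back to Yannakakis (1991). Fiorini et al. (2015) proved a bound of $2^{\Omega(n)}$ for the correlation and cut polytopes, and Rothvoss (2017) did so for the matching and travelling salesman polytopes. These results leave the base of the exponential undetermined. For the correlation polytope, the best bounds known to us are $1.5^n$ from below (Kaibel and Weltge 2015) and the number $2^n$ of vertices from above.

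### 1.2 Our contribution

We determine the base for both the arrangement polytope and the correlation polytope. In each case it is $2$. Table 1 summarizes the results.

Table 1: Number of inequalities needed by an LP with arbitrary auxiliary variables.

| requirement on the LP | earlier lower bound | our lower bound | upper bound |
|---|---|---|---|
| describes $P(K_n)$ or $D(K_n)$ | – | $2^{n-O(n/\log n)}$ | $O(n2^n)$ |
| describes the correlation polytope of order $n$ | $1.5^n$ | $2^{n-O(n/\log n)}$ | $2^n$ |
| relaxes $P(K_n)$ and is exact on all unweighted graphs ($n$ even) | – | $2^{\Omega(n)}$ | $O(n2^n)$ |

Like Fiorini et al. (2015), we use the inequalities stating that the square of an affine function is nonnegative. Like Kaibel and Weltge (2015), we count how many pairs of a special kind one constraint of the LP can account for. The new step is to allow larger coefficients and to charge these pairs to *shattered sets*. A divisibility argument then shows that few pairs are charged to the same set.

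Section 2 gives the upper bound and recalls the tool for lower bounds. Section 3 finds the correlation polytope in a face of $P(K_n)$, losing only two vertices of the graph. Section 4 contains the counting argument and the main theorems. Section 5 treats unweighted graphs, and Section 6 discusses the limits of the results.

### 1.3 Notation

A *formulation* of a polyhedron $Q$ is a system of linear equations and inequalities, possibly with auxiliary variables, whose feasible region projects onto $Q$. Its *size* is the number of inequalities. The *extension complexity* $\mathrm{xc}(Q)$ is the least size of a formulation. Equations are free, so passing to a face or to an affine image does not increase $\mathrm{xc}$.

The *correlation polytope* is
$$\mathrm{COR}(N):=\mathrm{conv}\{xx^T:x\in\{0,1\}^N\}.$$
It is affinely isomorphic to the cut polytope of $K_{N+1}$ (De Simone 1990). Its semidefinite relaxation $\mathrm{SDP}(N)$ consists of the symmetric matrices $W$ such that
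$$\begin{pmatrix}1&\mathrm{diag}(W)^T\\ \mathrm{diag}(W)&W\end{pmatrix}\succeq0 .$$
A *rectangle* in $X\times Y$ is a set $A\times B$ with $A\subseteq X$ and $B\subseteq Y$. Logarithms are to base 2.

## 2. Linear Programming Formulations

### 2.1 The dynamic program as an LP

The following is an instance of a standard construction (Martin et al. 1990).

**Proposition 1** *For every graph $G$, we have $\mathrm{xc}(P(G))\le n2^{n-1}$ and $\mathrm{xc}(D(G))\le n2^{n-1}+|E|$.*

**Proof.** Consider the acyclic digraph with a node for each $S\subseteq V$ and an arc $(S,S\cup\{k\})$ for each $k\notin S$. It has $n2^{n-1}$ arcs, and its paths from $\emptyset$ to $V$ correspond to the arrangements. The convex hull of these paths is the set of unit flows, whose only inequalities are the nonnegativity constraints.

Define $d_{ij}$ as the total flow on the arcs whose head contains exactly one of $i$ and $j$. On the path of $\psi$ this equals $|\psi(i)-\psi(j)|$, so we have a formulation of $P(G)$. Relaxing each of these definitions to a lower bound on $d_{ij}$ gives a formulation of $D(G)$. □

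### 2.2 Formulations and rectangles

Our lower bounds rest on an observation of Yannakakis (1991), whose proof we include.

**Proposition 2** *Let $Q$ be a nonempty polyhedron with a formulation of size $r$. Let $p_x$, $x\in X$, be points of $Q$, and let $f_y$, $y\in Y$, be affine functions that are nonnegative on $Q$. Then there are nonnegative functions $u_0,\dots,u_r$ on $X$ and $v_0,\dots,v_r$ on $Y$ such that*
$$f_y(p_x)=\sum_{j=0}^r u_j(x)v_j(y),\qquad x\in X,\ y\in Y. \tag{1}$$
*In particular, $\{(x,y):f_y(p_x)>0\}$ is a union of $r+1$ rectangles.*

**Proof.** Let $g_j\ge0$, $j=1,\dots,r$, be the inequalities of the formulation. By LP duality, $f_y$ coincides on the feasible region with $v_0(y)+\sum_{j\ge1}v_j(y)g_j$ for some nonnegative numbers $v_j(y)$. For each $x$, choose a feasible point projecting to $p_x$. Let $u_j(x)$ be the value of $g_j$ at this point, and put $u_0(x):=1$. This gives (1). The rectangles are the sets $\{x:u_j(x)>0\}\times\{y:v_j(y)>0\}$. □

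## 3. A Polyhedral Study

For $S\subseteq V$, the *clique inequality*
$$\sum_{\{i,j\}\subseteq S}d_{ij}\ge\binom{|S|+1}{3} \tag{2}$$
is valid for $P(K_n)$. An arrangement satisfies it with equality if and only if $S$ occupies consecutive positions.

Let $\Phi$ be the face of $P(K_n)$ on which (2) holds with equality for all the sets $\{1,\dots,j\}$, $j=2,\dots,n$. The arrangements in $\Phi$ are obtained by starting from vertex 1 and appending the vertices $2,3,\dots,n$ in turn, each at the left or the right end. Put $\sigma_j:=-1$ if $j$ is appended on the left and $\sigma_j:=1$ otherwise. Every sign vector $(\sigma_2,\dots,\sigma_n)$ occurs.

**Proposition 3** *For $n\ge3$, the polytope $\mathrm{COR}(n-2)$ is an affine image of $\Phi$.*

**Proof.** Consider an arrangement $\psi$ in $\Phi$ and indices $2\le j<k\le n$. Let $\mu$ be the mean position of the vertices $1,\dots,j-1$. These vertices are consecutive and $j$ is next to them, so $\psi(j)=\mu+\sigma_j\,j/2$.

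Vertex $k$ lies on side $\sigma_k$ of each of the vertices $1,\dots,j$. Hence $d_{ik}=\sigma_k(\psi(k)-\psi(i))$ for $i\le j$, and
$$\sigma_j\sigma_k=\frac2j\Big(\frac1{j-1}\sum_{i<j}d_{ik}-d_{jk}\Big). \tag{3}$$

For $i=1,\dots,n-2$, put $x_i:=(1+\sigma_2\sigma_{i+2})/2$. Then $x$ ranges over all of $\{0,1\}^{n-2}$, and for $h\ne i$
$$4x_hx_i=1+\sigma_2\sigma_{h+2}+\sigma_2\sigma_{i+2}+\sigma_{h+2}\sigma_{i+2}.$$
By (3), a single affine map sends the distance vector of each arrangement in $\Phi$ to the corresponding matrix $xx^T$. The claim follows by taking convex hulls. □

**Example 1** Let $n=4$ and place the vertices in the order $3,1,2,4$, so that $(\sigma_2,\sigma_3,\sigma_4)=(1,-1,1)$. Here $d_{14}=2$, $d_{24}=1$ and $d_{34}=3$, and (3) gives $\sigma_3\sigma_4=\frac23\left(\frac32-3\right)=-1$.

## 4. The Lower Bound

### 4.1 Shattered sets

A set $Z\subseteq\{0,1\}^N$ *shatters* $T\subseteq\{1,\dots,N\}$ if every vector in $\{0,1\}^T$ is the restriction of some member of $Z$. In particular, $Z$ shatters $\emptyset$ exactly when $Z$ is nonempty. We need Pajor's (1985) form of the Sauer–Shelah lemma.

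**Proposition 4** *Every $Z\subseteq\{0,1\}^N$ shatters at least $|Z|$ sets.*

**Proof.** We use induction on $N$, the case $N=0$ being clear. Split $Z$ according to the last coordinate and delete that coordinate, obtaining $Z_0,Z_1\subseteq\{0,1\}^{N-1}$. If at least one of them shatters $T$, then $Z$ shatters $T$. If both do, then $Z$ also shatters $T\cup\{N\}$. So $Z$ shatters at least $|Z_0|+|Z_1|=|Z|$ sets. □

### 4.2 The counting argument

Fix integers $N\ge1$ and $M\ge2$, and define
$$t:=\mathrm{lcm}(1,2,\dots,M-1),$$
$$X:=\{0,1\}^N,\qquad Y:=\{0,\dots,M-1\}^N\times\{0,\dots,N(M-1)\}.$$
We call a pair $(x,(a,c))\in X\times Y$ *level* if $a^Tx=c$ and *tight* if $a^Tx=c+t$. Each choice of $x$ and $a$ gives exactly one level pair, so there are $(2M)^N$ level pairs.

**Proposition 5** *A rectangle in $X\times Y$ with no tight pair contains at most $(NM)^{2tM}(M+1)^N$ level pairs.*

**Proof.** Let $A\times B$ be the rectangle. For $(a,c)\in B$, let
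$$Z(a,c):=\{x\in A:a^Tx=c\}.$$
The number of level pairs in the rectangle is $\sum_{(a,c)\in B}|Z(a,c)|$. By Proposition 4, this is at most the number of triples $(a,c,T)$ such that $(a,c)\in B$ and $Z(a,c)$ shatters $T$. We bound the number of these triples.

Fix $T$, $c$ and the entries of $a$ outside $T$. Let $C$ be the set of vectors $a$ that have these entries and for which $(a,c,T)$ is such a triple. We claim that, for all $a,a'\in C$ and $w\in\{1,\dots,M-1\}$,
$$|\{i:a'_i-a_i=w\}|<t/w. \tag{4}$$

Suppose that (4) fails. Since $w$ divides $t$, there is a set $J\subseteq T$ of exactly $t/w$ indices on which $a'_i-a_i=w$. Since $Z(a,c)$ shatters $T$, it contains a vector $x$ that equals 1 on $J$ and 0 on $T\setminus J$. The vectors $a$ and $a'$ agree outside $T$, so
$$a'^Tx=a^Tx+w|J|=c+t.$$
But $x\in A$ and $(a',c)\in B$, so the rectangle contains a tight pair. This contradiction proves (4).

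Apply (4) for every $w$, and again with $a$ and $a'$ exchanged. It follows that two members of $C$ differ in at most $2t(M-1)$ entries. Every member of $C$ is thus reached from any fixed member in $2t(M-1)$ steps, each of which changes at most one entry. A step has $N(M-1)+1\le NM$ possible outcomes, so
$$|C|\le(NM)^{2t(M-1)}.$$

For a given $T$, there are at most $NM$ choices of $c$ and $M^{N-|T|}$ choices of the entries outside $T$. The number of triples is therefore at most
$$(NM)^{2t(M-1)+1}\sum_{T\subseteq\{1,\dots,N\}}M^{N-|T|}\le(NM)^{2tM}(M+1)^N.\qquad\square$$

**Example 2** The base $M+1$ cannot be lowered. Let $A$ consist of the vectors with exactly $k$ ones, and let $B$ consist of all $(a,c)$ with $c=k(M-1)$. Then $a^Tx\le c$ on $A\times B$, so no pair is tight. There are $\binom NkM^{N-k}$ level pairs, which is at least $(M+1)^N/(N+1)$ for a suitable $k$.

### 4.3 The main theorems

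**Theorem 1** *Let $Q$ be a polyhedron with $\mathrm{COR}(N)\subseteq Q\subseteq\mathrm{SDP}(N)$. For every integer $M\ge2$, with $t=\mathrm{lcm}(1,\dots,M-1)$,*
$$\mathrm{xc}(Q)+1\ \ge\ \Big(\frac{2M}{M+1}\Big)^N(NM)^{-2tM}. \tag{5}$$
*Consequently, $\mathrm{xc}(Q)\ge2^{N-O(N/\log N)}$. In particular, this holds for $Q=\mathrm{COR}(N)$.*

**Proof.** For $(a,c)\in Y$, define the affine function
$$f_{a,c}(W):=a^TWa-2(c+t)\,a^T\mathrm{diag}(W)+(c+t)^2 .$$
This is the quadratic form of the matrix defining $\mathrm{SDP}(N)$, evaluated at the vector $(-(c+t),a)$. It is therefore nonnegative on $Q$. For $x\in X$,
$$f_{a,c}(xx^T)=(a^Tx-c-t)^2,$$
which equals $t^2>0$ on level pairs and $0$ on tight pairs. By Proposition 2, the $(2M)^N$ level pairs are covered by $\mathrm{xc}(Q)+1$ rectangles containing no tight pair. Proposition 5 now gives (5).

For $N\ge16$, take $M:=\lfloor\frac12\log N\rfloor$. Hanson (1972) proved that $\mathrm{lcm}(1,\dots,M)<3^M$, so $t\le N^{0.8}$. The logarithm of the right-hand side of (5) is then
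$$N-N\log(1+1/M)-O(N^{0.8}\log^2N)=N-O(N/\log N).\qquad\square$$

Already $M=4$, for which $t=6$, gives the base $1.6$. The theorem also shows that an LP relaxation of $\mathrm{COR}(N)$ cannot be as strong as the semidefinite one unless it is, up to a subexponential factor, as large as the list of all $2^N$ solutions.

**Theorem 2** *The arrangement polytope of the complete graph and its dominant satisfy*
$$2^{n-O(n/\log n)}\le\mathrm{xc}(P(K_n))\le\mathrm{xc}(D(K_n))\le n2^{n-1}+\binom n2 .$$

**Proof.** Proposition 3 gives $\mathrm{xc}(P(K_n))\ge\mathrm{xc}(\mathrm{COR}(n-2))$, so the first inequality follows from Theorem 1. The second holds because $P(K_n)$ is the face of $D(K_n)$ defined by (2) with $S=V$ (CLS, Proposition 5). The third is Proposition 1. □

### 4.4 Consequences

**Corollary 1** *Consider an LP in the variables $d_{ij}$, $\{i,j\}\subseteq V$, and any further variables, whose constraints depend only on $n$. If minimizing $\sum w_{ij}d_{ij}$ gives the weighted MinLA optimum for every $w\ge0$, then the LP has at least $2^{n-O(n/\log n)}$ inequalities.*

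**Proof.** Let $Q$ be the projection of the feasible region onto the distance variables. The dominant of a polyhedron is determined by the minima of the nonnegative linear functions over it. Hence the dominant of $Q$ is $D(K_n)$, and $\binom n2$ further inequalities turn the LP into a formulation of $D(K_n)$. □

The same argument covers the related models of Section 1.1. Let $b_{ikj}$ equal 1 if $k$ lies between $i$ and $j$, and 0 otherwise. The *betweenness polytope* is the convex hull of the vectors $b$ over all arrangements. In *single-row facility layout*, vertex $i$ is an interval of length $\ell_i>0$, and the intervals are placed side by side without gaps. The associated polytope is the convex hull of the vectors of distances between centres,
$$d_{ij}=\frac{\ell_i+\ell_j}2+\sum_{k\ne i,j}\ell_k\,b_{ikj}. \tag{6}$$

**Corollary 2** *The betweenness polytope, and the single-row facility layout polytope for any positive lengths, have extension complexity between $2^{n-O(n/\log n)}$ and $n2^{n-1}$.*

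**Proof.** In the digraph of Proposition 1, $b_{ikj}$ is the flow on the arcs $(S,S\cup\{k\})$ with $|S\cap\{i,j\}|=1$. By (6), the layout polytope is an affine image of the betweenness polytope. This gives both upper bounds, and it remains to bound the layout polytope from below.

Exactly one of any three vertices lies between the other two. Hence, by (6), the sum $\sum_{\{i,j\}\subseteq S}\ell_i\ell_jd_{ij}$ equals a constant plus
$$\sum_{\{i,j\}\subseteq S}\ \sum_{k\notin S}\ell_i\ell_j\ell_k\,b_{ikj}.$$
It is minimal exactly when $S$ is consecutive, so the arrangements of Section 3 again form a face.

Write $L_j:=\ell_1+\dots+\ell_j$. On this face, the centre of $j$ is $\mu+\sigma_jL_j/2$, where $\mu$ is the length-weighted mean of the centres of $1,\dots,j-1$. Thus (3) becomes
$$\sigma_j\sigma_k=\frac2{L_j}\Big(\frac1{L_{j-1}}\sum_{i<j}\ell_id_{ik}-d_{jk}\Big),$$
and the face maps onto $\mathrm{COR}(n-2)$ as before. □

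## 5. Rank Inequalities

The dense relaxation of CLS has a feasible region that does not depend on $G$, and its objective has coefficients 0 and 1. A relaxation of this kind is exact on all unweighted graphs if and only if it implies every *rank inequality* $\sum_{e\in E(G)}d_e\ge\mathrm{LA}(G)$. This requires less than a description of $P(K_n)$, so Theorem 2 does not apply. We show that the bipartite inequalities alone force exponential size.

### 5.1 Classes with a compact relaxation

For comparison, we first record a consequence of standard constructions.

**Proposition 6** *Some relaxation of $P(K_n)$ with a formulation of size $O(n^4)$ implies all triangle, star, double star and clique inequalities.*

**Proof.** There are $O(n^3)$ triangle inequalities. For fixed centres and a fixed number $k$ of leaves, the star or double star inequalities say that the $k$ smallest among at most $n$ linear expressions $\xi_j$ sum to at least some constant $\beta$. By LP duality, this holds if and only if there are $\lambda\in\mathbb R$ and $\nu\ge0$ with
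$$\lambda-\nu_j\le\xi_j\ \text{ for all } j,\qquad k\lambda-\sum_j\nu_j\ge\beta .$$
There are $O(n^3)$ such systems, each of size $O(n)$.

Finally, add betweenness variables $b\ge0$, the equations (6) with unit lengths, and the equation $b_{ikj}+b_{kij}+b_{ijk}=1$ for each triple. The left-hand side of (2) is then at least $\binom{|S|}2+\binom{|S|}3=\binom{|S|+1}3$. □

### 5.2 Bipartite inequalities

Let $n=2p$. A colouring $s\in\{-1,1\}^V$ with $p$ vertices of each colour defines the *bipartite inequality*
$$\sum_{\{i,j\}:\,s_i\ne s_j}d_{ij}\ge\mathrm{LA}(K_{p,p}). \tag{7}$$

**Proposition 7** *Given an arrangement, let $h_k$ be the sum of the colours in its first $k$ positions. The slack of its distance vector in (7) is $\sum_{k=1}^n\lfloor h_k^2/2\rfloor$.*

**Proof.** The first $k$ positions hold $(k+h_k)/2$ vertices of one colour and $(k-h_k)/2$ of the other. The number of edges of $K_{p,p}$ with exactly one end among them is therefore $pk-k^2/2+h_k^2/2$. Summing over $k$ gives the left-hand side of (7). For odd $k$, the number $h_k^2$ is odd and hence at least 1, while for even $k$ it is even. The alternating arrangement attains the values 1 and 0, respectively, for all $k$ at once. Subtracting its cost gives the formula. □

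We use the following lemma of Razborov (1992). There are constants $\rho\in(0,1]$ and $\eta>0$ such that, for all large $N$, there exist probability distributions $\pi_0,\pi_1$ on $\{0,1\}^N\times\{0,1\}^N$, supported on the pairs with $x^Ty=0$ and $x^Ty=1$ respectively, for which
$$\rho\,\pi_0(R)-\pi_1(R)\le2^{-\eta N}\qquad\text{for every rectangle }R. \tag{8}$$
The passage from (8) to a bound on LP size follows Braun et al. (2015).

**Theorem 3** *There is a constant $\gamma>0$ such that, for all sufficiently large even $n$, every polyhedron $Q\supseteq P(K_n)$ satisfying all inequalities (7) has $\mathrm{xc}(Q)\ge2^{\gamma n}$.*

**Proof.** Put $N:=\lfloor\rho n/50\rfloor$ and define $L$ by $n=4N+2L+4$. For large $n$ we have $L\ge0.4n$, and hence $2\rho L\ge40N$. Split $V$ into $N$ blocks $\{i_1,i_2,i_3,i_4\}$, $i=1,\dots,N$, and $2L+4$ central vertices.

For $x\in\{0,1\}^N$, define an arrangement with three parts.

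- The left part consists of one pair from each block: $i_1,i_2$ if $x_i=0$, and $i_1,i_3$ if $x_i=1$.
- The middle part consists of the central vertices, in a fixed order.
- The right part consists of the remaining pair from each block.

The two vertices of each pair are placed next to each other.

For $y\in\{0,1\}^N$, define a colouring as follows. Block $i$ receives the colours $(+,-,-,+)$ if $y_i=0$ and $(+,-,+,-)$ if $y_i=1$. The central vertices receive, in order, two minus signs, then $L$ repetitions of $(+,-)$, then two plus signs. This colouring is balanced. The left pair of block $i$ has colour sum $2x_iy_i$, and its right pair has colour sum $-2x_iy_i$.

Let $F(x,y)$ be the slack of arrangement $x$ in the inequality of colouring $y$. By Proposition 7, $F(x,y)\le n^3$ always. Moreover:

- If $x^Ty=0$, then $h_k=-2$ at $L+1$ central positions. So $F(x,y)\ge2L$.
- If $x^Ty=1$, then $h_k\in\{0,1\}$ at all central positions except the last, where $h_k=2$. At the other $4N$ positions, $|h_k|\le3$. So $F(x,y)\le16N+2\le18N$.

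Let $r:=\mathrm{xc}(Q)$ and write $F=\sum_{j=0}^ru_jv_j$ as in (1). Each term is an integral of indicator functions of rectangles:
$$u_j(x)v_j(y)=\int_0^{\max u_j}\!\!\int_0^{\max v_j}\mathbf 1[u_j(x)>\alpha]\,\mathbf 1[v_j(y)>\beta]\,d\beta\,d\alpha .$$
The domain of integration has area $(\max u_j)(\max v_j)\le\max F\le n^3$. Applying (8) under the integral and summing over $j$, we obtain
$$22N\le2\rho L-18N\le\rho\,\mathbb E_{\pi_0}F-\mathbb E_{\pi_1}F\le(r+1)\,n^3\,2^{-\eta N}.$$
Since $N=\Theta(n)$, the claim follows. □

**Corollary 3** *For even $n$, every LP relaxation of $P(K_n)$ whose constraints depend only on $n$ and whose optimal value is $\mathrm{LA}(G)$ for every unweighted graph $G$ on $n$ vertices has $2^{\Omega(n)}$ inequalities.*

Theorem 3 does not settle the conjecture of CLS on the separation of bipartite inequalities. It does show, unconditionally, that no compact relaxation implies them, unlike the classes in Proposition 6.

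## 6. Conclusions

We have shown that the dynamic program gives the smallest exact LP for weighted MinLA on $n$ vertices, up to a factor $2^{O(n/\log n)}$. The same holds for single-row facility layout. For the correlation and cut polytopes, listing the vertices is optimal in the same sense.

The results have three limits. First, they concern the size of a fixed LP. They do not bound the running time of general algorithms, or of cutting plane methods that choose their constraints after seeing the objective. Second, the tight bound is for the complete graph, and we do not determine $\mathrm{xc}(D(G))$ for sparse graphs such as those in the benchmark of CLS. Third, for relaxations that need only be exact on unweighted graphs, we obtain an exponential bound but not its base. Whether that base is also 2 remains open.
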